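# Admissible minimax estimators from norm shrinkage priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which norms can give an admissible minimax estimator of a normal mean. Let $N$ be a norm on $\mathbb R^d$ that is smooth off a closed null set, and let $\alpha_N$ be the largest exponent for which $N^{-\alpha}$ is superharmonic. Some prior depending only on $N$ yields an admissible minimax estimator if and only if $2\alpha_N\ge d-2$. For proper priors the threshold is $2\alpha_N=d$, which extends Strawderman's dimension-five theorem beyond the Euclidean norm. For the Schatten $p$-norms of an $n\times m$ matrix with $1\le p\le2$, we obtain exact conditions in every dimension. We also show that the prior $\|M\|_p^{2-nm}$ gives an admissible minimax estimator for all these $p$ when $n\ge m^{3/2}/2+2m+2$.

## 1 Introduction

Let $X$ be an $n\times m$ matrix with independent entries $X_{ij}\sim\mathcal N(M_{ij},1)$, where $n\ge m$ and $d=nm\ge3$. We estimate $M$ under the loss $\|\hat M-M\|_{\mathrm F}^2$. An estimator is minimax exactly when its risk never exceeds $d$.

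Li, Matsuda and Komaki (2024) introduced the priors
$$
\pi_{p,\alpha}(M)=\|M\|_p^{-\alpha},\qquad \|M\|_p=\Big(\sum_{i=1}^m\sigma_i^p\Big)^{1/p},
$$
where $\sigma_1\ge\dots\ge\sigma_m$ are the singular values of $M$. For $p\in[1,2]$, they proved that $\pi_{p,\alpha}$ is superharmonic, and hence gives a minimax estimator, when
$$
0\le\alpha\le\alpha_p:=nm-2-\tfrac12(2-p)(m-1)(m+2).
$$
The case $p=2$, $\alpha=nm-2$ is Stein's prior, whose estimator is also admissible. For $p<2$ and $m\ge2$, however, the criterion of Brown (1971) shows that every estimator in this range is inadmissible. Matsuda, Komaki and Strawderman (2023) found the same defect in the singular value shrinkage prior.

This raises a question about the norm itself. *For which norms is there a prior, depending on the parameter only through that norm, whose estimator is both admissible and minimax?*

For the Euclidean norm the answer is classical, and the prior can be proper exactly when $d\ge5$ (Strawderman, 1971, 1972; see also Brown, 1971). Later constructions use mixtures of normal priors. They include Fourdrinier, Strawderman and Wells (1998) for vectors, Tsukuma (2008) and Tsukuma and Kubokawa (2017) for matrices, and Bhagwat, Strawderman and George (2026) for several shrinkage targets. Priors based on other norms arise when a hyperprior is placed on $\lambda$ in $e^{-\lambda N}$, as in the Bayesian lasso (Park and Casella, 2008) and its nuclear norm analogue (Segert and Wycoff, 2025). The results above do not decide when such priors can be minimax.

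We show that one number answers the question: the largest superharmonic exponent of the norm. The nonexistence result covers all priors based on the norm, without assuming monotonicity or even a density.

Section 2 treats general norms. Section 3 specializes to Schatten norms and finds admissible minimax estimators within the family $\pi_{p,\alpha}$ itself. Section 4 gives numerical values. The theorems are proved in the Appendix.

## 2 Norm shrinkage priors

In this section $X\sim\mathcal N_d(\theta,I)$ with $d\ge3$. We write $|\cdot|$ for the Euclidean norm and $\phi$ for the standard normal density. A prior is a nonzero measure $\pi$ whose marginal $q=\pi*\phi$ is everywhere finite. Its generalized Bayes estimator is $\delta_\pi(x)=x+\nabla\log q(x)$. We use two known results.

**Proposition 1** (Stein, 1981; George, Liang and Xu, 2006). *If the first two derivatives of $\log q$ grow at most polynomially, then*
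$$
\mathrm E_\theta|\delta_\pi-\theta|^2=d+\mathrm E_\theta F(X),\qquad F=\frac{2\Delta q}{q}-\frac{|\nabla q|^2}{q^2}=\frac{4\Delta\sqrt q}{\sqrt q}.
$$
*Let $q_v$ be the marginal under noise variance $v$. If $\sqrt{q_v}$ is superharmonic for all $v\in[1/2,1]$, then the Bayesian predictive density for an independent copy of $X$ is minimax under Kullback–Leibler loss.*

**Proposition 2** (Brown, 1971). *Suppose that $\delta_\pi$ has bounded risk. It is admissible if and only if $\inf\int|\nabla\chi|^2q\,dx=0$, where the infimum is over compactly supported Lipschitz functions equal to one on the unit ball.*

A logarithmic cutoff therefore gives admissibility when $q(x)=O(|x|^{2-d})$. The Cauchy–Schwarz inequality along rays gives inadmissibility when $q(x)\ge c(1+|x|)^{-s}$ on an open cone for some $s<d-2$.

Let $N$ be a norm, and let $\mathcal D$ be the largest open set on which it is $C^\infty$. We assume throughout that the complement of $\mathcal D$ has measure zero. Define
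$$
\kappa=\frac{N\,\Delta N}{|\nabla N|^2}\quad\text{on }\mathcal D,\qquad \alpha_N=\max\Big(\inf_{\mathcal D}\kappa-1,\ 0\Big).
$$
On $\mathcal D$ we have $\Delta N^{-\alpha}=\alpha N^{-\alpha-2}|\nabla N|^2(\alpha+1-\kappa)$. By convexity, the singular part of the measure $\Delta N$ is nonnegative. Thus $\alpha_N$ is the largest $\alpha\ge0$ for which $N^{-\alpha}$ is superharmonic.

Write $\theta=r\omega$ with $r=N(\theta)$, so that Lebesgue measure takes the form $r^{d-1}dr\,\mu(d\omega)$. An *$N$-prior* is a prior obtained by replacing $r^{d-1}dr$ with an arbitrary measure on $[0,\infty)$. This includes every prior with a density of the form $g(N(\theta))$.

The first theorem says that a single direction in which $\kappa$ is small forces heavy tails.

**Theorem 1.** *Let $\pi$ be an $N$-prior such that $\delta_\pi$ is minimax. Let $\omega_0\in\mathcal D$ and $a=\max(\kappa(\omega_0)-1,0)$. Then there is $c>0$ such that*
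$$
q(x)\ge c\,(1+|x|)^{-2a}
$$
*on an open cone containing $\omega_0$.*

The second theorem shows that the lightest tail this allows is attained. Let $L=\max_{|\theta|=1}N(\theta)$.

**Theorem 2.** *Let $0\le\alpha\le2\alpha_N$ and $b\ge(\alpha+2)L$. Then the generalized Bayes estimator and the Bayesian predictive density for*
$$
\pi(\theta)=(b+N(\theta))^{-\alpha}\tag{1}
$$
*are minimax.*

The difficulty is that superharmonicity of $\sqrt\pi$ need not pass to $\sqrt q$. The offset $b$ compensates for this. Flattening near the target is also used by Bhagwat et al. (2026) for spherical components.

The marginal of (1) is of exact order $(1+|x|)^{-\alpha}$, and (1) is proper when $\alpha>d$. Also, a proper prior has an integrable marginal. Theorems 1 and 2 and Proposition 2 now answer our question.

**Corollary 1.**

1. *An $N$-prior with an admissible minimax estimator exists if and only if $2\alpha_N\ge d-2$.*
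2. *A proper $N$-prior with a minimax estimator exists if $2\alpha_N>d$. None exists if $2\alpha_N<d$, or if $2\alpha_N=d$ and $\inf_{\mathcal D}\kappa$ is attained.*
3. *For $\alpha\ge0$, the prior (1) gives a minimax estimator for some $b>0$ if and only if $\alpha\le2\alpha_N$.*

**Remark 1.** For the Euclidean norm, $\kappa=d-1$, and part 2 is Strawderman's condition $d\ge5$. For the $\ell_1$ norm, $\kappa=0$, so no hyperprior makes the Bayesian lasso posterior mean both admissible and minimax. For the group lasso norm with $k$ groups of size $s$, we have $\min\kappa=k(s-1)$. A proper minimax $N$-prior then exists exactly when $k(s-2)>2$.

## 3 Admissible matrix norm shrinkage priors

Let $N(M)=\|M\|_p$, which is smooth at matrices of full rank, and put $S_t=\sum_i\sigma_i^t$. The Laplacian formula in singular values (Li et al., 2024, Proposition 2) gives
$$
\kappa=1-p+\frac{S_p}{S_{2p-2}}\big\{(n-m+p-1)S_{p-2}+2T\big\},\qquad T=\sum_{i<j}\frac{\sigma_i^p-\sigma_j^p}{\sigma_i^2-\sigma_j^2},\tag{2}
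$$
with ties handled by continuity. For $p\in[1,2]$, Lemma 5 of that paper states that $S_pT\ge pm(m-1)S_{2p-2}/4$. Together with Chebyshev's sum inequality, this gives
$$
\kappa-1-\alpha_p\ \ge\ (n-m+p-1)\Big(\frac{S_pS_{p-2}}{S_{2p-2}}-m\Big)\ \ge\ 0.\tag{3}
$$
When all singular values are equal, (2) gives $\kappa=1+\alpha_p$. Hence $\alpha_N=\alpha_p$, and the infimum is attained.

For $p>2$, take $\sigma_1=1$ and let the other singular values tend to zero. Then $S_{p-2},S_p,S_{2p-2}\to1$ and $T\to m-1$, so $\alpha_N\le n+m-3$. Since $nm-2-2(n+m-3)=(n-2)(m-2)$, Corollary 1 yields the following.

**Corollary 2.** *Consider priors depending only on $\|M\|_p$. For $p\in[1,2]$, one of them gives an admissible minimax estimator if and only if*
$$
nm-2\ge(2-p)(m-1)(m+2),
$$
*and a proper one gives a minimax estimator if and only if*
$$
nm-4>(2-p)(m-1)(m+2).
$$
*For $2<p<\infty$ and $m\ge3$, none gives an admissible minimax estimator.*

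For $m\times m$ matrices with $m\ge3$, the exponents $p\in[1,\infty)$ that allow an admissible minimax estimator are thus exactly
$$
1+\frac{m}{(m-1)(m+2)}\le p\le2.
$$
The nuclear norm fails for square matrices, but one extra row is enough.

**Remark 2.** The proof of Theorem 1 does not use convexity. The two displayed conditions in Corollary 2 therefore remain necessary for the quasinorms with $0<p<1$.

The offset in Theorem 2 is large, and it limits the shrinkage to $|\delta_\pi(x)-x|\le\alpha L/b<1$. We next remove the offset for Schatten norms.

**Theorem 3.** *Let $m\ge2$, $p\in[1,2)$ and $\alpha_p<\alpha\le nm-2$. Put*
$$
\gamma=\alpha-\alpha_p,\qquad \rho=m(n-m+p-1)\Big(\frac{2}{1+\sqrt m}\Big)^{2-p}-\gamma .
$$
*The generalized Bayes estimator and the Bayesian predictive density for $\pi_{p,\alpha}$ are minimax if*
$$
\rho>0\quad\text{and}\quad\Big(\frac{\gamma+2}{\rho}\Big)^2+\frac{2\gamma}{\alpha}\le1.\tag{4}
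$$
*Condition (4) holds for all such $p$ and $\alpha$ when $n\ge m^{3/2}/2+2m+2$.*

None of these priors is superharmonic. Their marginals are of order $(1+|x|)^{-\alpha}$, so Proposition 2 gives admissibility at $\alpha=nm-2$. Including Stein's prior, we obtain the following.

**Corollary 3.** *If $n\ge m^{3/2}/2+2m+2$, then the generalized Bayes estimator for $\|M\|_p^{2-nm}$ is admissible and minimax for every $p\in[1,2]$.*

**Remark 3.** For $\pi_{p,\alpha}$ with $0\le\alpha<d$, homogeneity gives $q_v(x)=v^{-\alpha/2}q(x/\sqrt v)$. The heat equation then yields
$$
\Delta q=-\alpha q-x\cdot\nabla q.\tag{5}
$$
Hence $F=|x|^2-|\delta_\pi|^2-2\alpha$, and Proposition 1 shows that the risk at $M=O$ is exactly $nm-\alpha$. It equals $2$ for the priors in Corollary 3. For the nuclear norm shrinkage prior $\pi_{1,\alpha_1}$ of Li et al. (2024), it equals $m(m+1)/2+1$.

## 4 Numerical examples

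Table 1 evaluates the conditions above. No simulation is involved.

**Table 1.** Smallest $n\ge m$ satisfying each condition.

| $p$ | Condition | $m=2$ | $3$ | $5$ | $10$ | $20$ |
|---|---|---|---|---|---|---|
| $1$ | an admissible minimax estimator exists | 3 | 4 | 6 | 11 | 21 |
| $1$ | a proper Bayes minimax estimator exists | 5 | 5 | 7 | 12 | 22 |
| $1$ | (4) holds at $\alpha=nm-2$ | 7 | 10 | 16 | 36 | 83 |
| $3/2$ | an admissible minimax estimator exists | 2 | 3 | 5 | 10 | 20 |
| $3/2$ | a proper Bayes minimax estimator exists | 4 | 4 | 5 | 10 | 20 |
| $3/2$ | (4) holds at $\alpha=nm-2$ | 5 | 6 | 10 | 19 | 39 |

For example, take $n=100$ and $m=20$, a size used in the experiments of Li et al. (2024). The prior $\|M\|_1^{-1998}$ gives an admissible minimax estimator with risk $2$ at the origin. The superharmonic prior $\|M\|_1^{-1789}$ gives an inadmissible one with risk $211$ there. We do not claim that the first dominates the second.

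## 5 Discussion

The largest superharmonic exponent of a norm governs all priors based on that norm. Minimaxity permits tail exponents up to exactly twice this number. For Schatten norms with $1\le p\le2$, the range $\alpha\le2\alpha_p$ in Corollary 1 coincides with the range that Li et al. (2024) obtained for the non-Bayes estimator $X-\alpha\nabla\log\|X\|_p$.

Corollary 2 is sharp, whereas (4) is only sufficient. Dropping the squared term from (4) leaves the necessary condition $\alpha\le2\alpha_p$. We do not know the smallest $n$ for which $\|M\|_p^{2-nm}$ is minimax. We also do not know whether the conditions of Corollary 2 are sufficient for $p<1$.

## Appendix A. Technical Lemmas

Below, $Z$ and $Z'$ are independent standard normal vectors, and $\mathrm E^x$ is posterior expectation given $X=x$. For a random vector, $\operatorname{Var}W=\mathrm E|W-\mathrm EW|^2$. Constants $C$ may change from line to line.

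**Lemma 1.** *Suppose that $\delta_\pi$ is minimax. Put $f=-\log q$ and $h=f*\phi$.*

1. *Each posterior moment of $z=\theta-x$ is bounded uniformly in $x$. The derivatives of $f$ of orders one to three are bounded, and so is $h-f$.*
2. *The function $e^{-h/2}$ is superharmonic.*
3. *On any ball of radius $R\ge1$, the averages of $|\nabla f|$ and $|h-f|$ are at most $C/R$, and the average of $\|\nabla^2f\|_{\mathrm F}$ is at most $CR^{-1/2}$.*

*Proof.* Boundedness of $\nabla f$ goes back to Brown (1971); here is a direct argument. The Jacobian of $\delta_\pi$ is the posterior covariance, so $\delta_\pi$ is monotone. Hence
$$
(\delta_\pi(x)-x)\cdot Z\le|\delta_\pi(x+Z)-x|\,|Z|.
$$
Take expectations of positive parts. The left side gives a fixed multiple of $|\nabla f(x)|$. The right side gives at most $d$, by the risk bound at $\theta=x$. Thus $|\nabla f|\le C$, and
$$
\mathrm E^xe^{u\cdot z}=e^{|u|^2/2}\,q(x+u)/q(x)\le e^{|u|^2/2+C|u|}.
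$$
This bounds the moments and cumulants of $z$, and so the higher derivatives of $f$. Part 1 follows. We also record that
$$
\mathrm E^xz=-\nabla f,\qquad \mathrm E^xzz^\top-I=\nabla f\nabla f^\top-\nabla^2f.\tag{6}
$$

Since $F=|\nabla f|^2-2\Delta f$, Jensen's inequality and minimaxity give
$$
|\nabla h|^2\le J\le2\Delta h,\qquad J:=|\nabla f|^2*\phi .
$$
This proves part 2.

For smooth compactly supported $\chi$,
$$
\int\chi^2J\le-4\int\chi\nabla\chi\cdot\nabla h\le4\Big(\int\chi^2J\Big)^{1/2}\Big(\int|\nabla\chi|^2\Big)^{1/2}.
$$
Therefore $\int(\chi^2*\phi)|\nabla f|^2\le16\int|\nabla\chi|^2$. Given a ball of radius $R$, take a cutoff equal to one on the concentric ball of radius $2R$, with $\int|\nabla\chi|^2\le CR^{d-2}$. Then $\chi^2*\phi\ge\mathrm P(|Z|\le1)$ on the given ball. So the average of $|\nabla f|^2$ there is at most $CR^{-2}$, uniformly in the centre.

The bound for $h-f=\mathrm E\int_0^1Z\cdot\nabla f(\cdot+sZ)\,ds$ follows. Finally, with subscripts denoting partial derivatives,
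$$
\int\chi f_{ij}^2=-\int f_i(\chi_jf_{ij}+\chi f_{ijj})\le C\int_{\operatorname{supp}\chi}|\nabla f|\le CR^{d-1}.
$$
The Cauchy–Schwarz inequality completes part 3. ∎

**Lemma 2.** *Let $\theta$ have density $e^{-W}$ with $\nabla^2W\succeq\tau I$, $\tau>0$. Let $N$ be a smooth, convex, $L$-Lipschitz function with bounded Hessian. Then*
$$
\operatorname{Var}N\le L^2/\tau,\qquad \operatorname{Var}\nabla N\le\tfrac85L\tau^{-1/2}\,\mathrm E\Delta N.
$$

*Proof.* By the contraction theorem of Caffarelli (2000), $\theta$ has the law of $\Phi(Z)$ for a $\tau^{-1/2}$-Lipschitz map $\Phi$. The first bound is the Gaussian Poincaré inequality for $N\circ\Phi$.

Put $\Psi=\nabla N\circ\Phi$. Then
$$
\operatorname{Var}\nabla N=\mathrm E\big[\Psi(Z)\cdot(\Psi(Z)-\Psi(Z'))\big]\le L\,\mathrm E|\Psi(Z)-\Psi(Z')|.
$$
The Maurey–Pisier inequality (Pisier, 1986), whose constant is $1.57\ldots<8/5$, gives
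$$
\mathrm E|\Psi(Z)-\Psi(Z')|\le\tfrac85\,\mathrm E|\nabla\Psi(Z)Z'|\le\tfrac85\,\mathrm E\|\nabla\Psi(Z)\|_{\mathrm F}.
$$
Now use the chain rule and $\|\nabla^2N\|_{\mathrm F}\le\Delta N$, which holds by convexity. ∎

**Lemma 3.** *In the setting of Theorem 3, define, for matrices of full rank,*
$$
G=\frac{S_2S_{2p-2}}{S_p^2},\qquad H=\frac{S_2S_{p-1}}{S_1S_p}.
$$
*Then $(\alpha+1-\kappa)G\le\gamma-\rho(H-1)$.*

*Proof.* The function $t\mapsto\log S_t$ is convex. The numbers $1$ and $2p-2$ lie in $[p-1,p]$ and have the same sum as its endpoints. Hence $G\le H$, while $G\ge1$ by the Cauchy–Schwarz inequality.

Rescale so that $S_1=m$. Then $\sigma_1\ge1$, and Jensen's inequality gives $S_{p-2},S_p,S_2\ge m\ge S_{p-1}$. We claim that
$$
\begin{aligned}
S_pS_{p-2}-mS_{2p-2}&\ge m\sum_i(\sigma_i^p-1)(1-\sigma_i^{p-2})\\
&\ge m\sigma_1^{p-2}\sum_i\sigma_i(\sigma_i-1)(1-\sigma_i^{p-2})\\
&\ge\sigma_1^{p-2}(S_2S_{p-1}-mS_p).
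\end{aligned}
$$
The difference in the first inequality is $(S_p-m)(S_{p-2}-m)$, and in the third it is $\sigma_1^{p-2}(S_2-m)(m-S_{p-1})$. The second holds term by term, because $\sigma^p-1\ge\sigma^{p-1}(\sigma-1)$ for $\sigma\ge1$ and $1-\sigma^p\ge1-\sigma$ for $\sigma\le1$. Together with (3), this gives
$$
(\kappa-1-\alpha_p)G\ge m(n-m+p-1)\frac{S_2}{S_p\sigma_1^{2-p}}(H-1).
$$
Hölder's inequality gives $S_p\le m^{2-p}S_2^{p-1}$. From $S_2\ge\sigma_1^2+(m-\sigma_1)^2/(m-1)$ we get
$$
\frac{S_2}{m\sigma_1}\ge\frac{\sigma_1-2+m/\sigma_1}{m-1}\ge\frac2{1+\sqrt m}.
$$
Thus $(\kappa-1-\alpha_p)G\ge(\rho+\gamma)(H-1)$. Subtract this from $\gamma G\le\gamma H$. ∎

## Appendix B. Proofs of the Theorems

### B.1 Proof of Theorem 1

The marginal $q$ need not be a function of $N$. We show that minimaxity forces it to be close to one, and then reduce the problem to an ordinary differential inequality. We use the notation of Lemma 1.

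Assume that $N(\omega_0)=1$. Let $\Omega$ be a small smooth disc around $\omega_0$ in $\{N=1\}$, with closure in $\mathcal D$. Put
$$
\Gamma=\{r\omega:r\ge1,\ \omega\in\Omega\},\qquad \Gamma_R=\Gamma\cap\{R\le N\le2R\}.
$$

*Step 1: tangential derivatives.* Choose a smooth function $\zeta$ supported in $\mathcal D$ that equals one on $\Gamma$ and is homogeneous of degree zero on $\{N\ge1\}$. For a coordinate vector $e$, define
$$
Y(\theta)=\zeta(\theta)\Big\{e-\frac{e\cdot\nabla N(\theta)}{N(\theta)}\,\theta\Big\}.
$$
Then $Y\cdot\nabla N=0$, and the $k$th derivatives of $Y$ are $O((1+|\theta|)^{-k})$. On $\Gamma$, these $d$ fields span the tangent spaces of the level sets of $N$.

Let $W=Y\phi(\cdot-x)$. For every $g\in C_c^\infty(0,\infty)$,
$$
\int g(N)\operatorname{div}W\,d\theta=-\int g'(N)\,\nabla N\cdot W\,d\theta=0.
$$
By continuity, $\int\operatorname{div}W(r\omega)\,\mu(d\omega)=0$ for every $r$. Since $\pi$ is an $N$-prior, $\int\operatorname{div}W\,d\pi=0$. That is,
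$$
\mathrm E^x\big[\operatorname{div}Y(x+z)-Y(x+z)\cdot z\big]=0.
$$
Expand about $x$. The integrand equals
$$
\operatorname{div}Y(x)-Y(x)\cdot z-z^\top\nabla Y(x)z+O\big(|x|^{-2}(1+|z|)^5\big).
$$
By Lemma 1 and (6),
$$
Y\cdot\nabla f=\operatorname{tr}\big\{\nabla Y\,(\nabla f\nabla f^\top-\nabla^2f)\big\}+O(|x|^{-2}).
$$
Consequently, for $r\ge1$, the gradient of $\omega\mapsto f(r\omega)$ on $\Omega$ is at most
$$
C\big(|\nabla f(r\omega)|+\|\nabla^2f(r\omega)\|_{\mathrm F}+1/r\big).\tag{7}
$$

*Step 2: approximation by a function of $N$.* Let $\bar f(r)$ be the $\mu$-average of $f(r\omega)$ over $\Omega$, and put $\eta=e^{-\bar f/2}$. Since (7) is bounded, $f-\bar f(N)$ and $h-\bar f(N)$ are bounded on $\Gamma$. In particular,
$$
q\asymp\eta(N)^2\quad\text{on }\Gamma.\tag{8}
$$
The $L^1$ Poincaré inequality on $\Omega$, (7) and Lemma 1 show that the average of $|h-\bar f(N)|$ on $\Gamma_R$ is at most $CR^{-1/2}$. Also,
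$$
\int_R^{2R}|\bar f'(r)|\,dr\le CR^{1-d}\int_{\Gamma_R}|\nabla f|\le C,
$$
so $\eta(r)\asymp\eta(R)$ for $r\in[R,2R]$. Therefore
$$
\int_{\Gamma_1}\big|e^{-h(R\theta)/2}-\eta(RN(\theta))\big|\,d\theta\le CR^{-1/2}\eta(R).\tag{9}
$$

*Step 3: a differential inequality.* Fix a nonzero, nonnegative $\xi\in C_c^\infty(1,2)$, and set
$$
U(R)=\int\eta(Rs)\,\xi(s)s^{-2}\,ds.
$$
Then $U\asymp\eta$, and integration by parts gives $|RU'|\le CU$.

For small $t>0$, choose a smooth $\psi\ge0$ on $\Omega$, supported within distance $t$ of $\omega_0$, such that $\int\psi|\nabla N|^2d\mu=1$ and $\|\psi\|_{C^2}\le Ct^{-d-1}$. Put $\chi(s\omega)=s^{1-d}\xi(s)\psi(\omega)$. At $\theta=s\omega$,
$$
\Delta\{\eta(RN)\}=|\nabla N(\omega)|^2\big\{R^2\eta''(Rs)+\kappa(\omega)R\eta'(Rs)/s\big\}.
$$
Hence
$$
\int\eta(RN)\,\Delta\chi\,d\theta=R^2U''+\bar\kappa RU',\qquad \bar\kappa=\int\kappa\psi|\nabla N|^2d\mu=\kappa(\omega_0)+O(t).
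$$
On the other hand, $\int e^{-h(R\theta)/2}\Delta\chi\,d\theta\le0$ by superharmonicity. With (9), this gives
$$
R^2U''+\kappa(\omega_0)RU'\le C\big(t+t^{-d-1}R^{-1/2}\big)U.
$$
Take $t=R^{-\varepsilon}$ with $\varepsilon=1/(2d+4)$. For all large $R$, the right side is at most $C_0R^{-\varepsilon}U$.

*Step 4: conclusion.* Put $y=-RU'/U$ and $y_1=y-a-C_0R^{-\varepsilon}/\varepsilon$. Step 3 gives
$$
Ry_1'\ge y\,(y+1-\kappa(\omega_0)).
$$
When $y_1>0$, both factors on the right are at least $y_1$, so $Ry_1'\ge y_1^2$. A positive value of $y_1$ would thus cause blow-up at a finite $R$. This is impossible because $U$ is smooth and positive.

Hence $y\le a+C_0R^{-\varepsilon}/\varepsilon$ for large $R$. Integration gives $U(R)\ge cR^{-a}$, and (8) finishes the proof. ∎

### B.2 Proof of Theorem 2

Assume $\alpha>0$, since the flat prior is minimax. By scaling, changing the noise variance to $v\le1$ amounts to replacing $b$ by $b/\sqrt v\ge b$. The derivatives of $q$ are bounded and $1/q$ grows polynomially. By Proposition 1, it therefore suffices to prove $F\le0$.

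The hypothesis on $\alpha$ and convexity give $2\Delta N\ge(\alpha+2)|\nabla N|^2/N$ as measures. Convolve $N$ with a normal density of small variance. The result is smooth, positive, convex and $L$-Lipschitz, with bounded Hessian. By the Cauchy–Schwarz inequality, it still satisfies
$$
2N\Delta N\ge(\alpha+2)|\nabla N|^2.\tag{10}
$$
As the smoothing variance tends to zero, the corresponding marginals converge together with their derivatives. We may thus work with the smoothed function, which we still call $N$.

Put $u=b+N$ and $V=\alpha\log u$. Differentiating the convolution gives $\nabla q/q=-\mathrm E^x\nabla V$ and $\Delta q/q=\mathrm E^x[|\nabla V|^2-\Delta V]$. Hence
$$
F=\mathrm E^x\big[|\nabla V|^2-2\Delta V\big]+\operatorname{Var}^x\nabla V.
$$
By (10),
$$
|\nabla V|^2-2\Delta V=\frac{\alpha}{u^2}\big\{(\alpha+2)|\nabla N|^2-2u\Delta N\big\}\le-\frac{2\alpha b\,\Delta N}{u^2}.
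$$
Let $\tilde{\mathrm E}$ be posterior expectation under the prior $u^{-\alpha-2}$. Put $A=\tilde{\mathrm E}\Delta N$ and $c=\tilde{\mathrm E}\nabla N/\tilde{\mathrm E}u$. Since $\operatorname{Var}^x\nabla V\le\alpha^2\mathrm E^x|\nabla N/u-c|^2$,
$$
F\le\alpha\,\mathrm E^x[u^{-2}]\,\big\{\alpha\tilde{\mathrm E}|\nabla N-cu|^2-2bA\big\}.\tag{11}
$$

The negative log density of this new posterior has Hessian at least
$$
\{1-(\alpha+2)L^2/b^2\}I\succeq\tau I,\qquad \tau=\frac{\alpha+1}{\alpha+2}.
$$
The Cauchy–Schwarz inequality and (10) give
$$
|c|^2\le\frac{\tilde{\mathrm E}[|\nabla N|^2/u]}{\tilde{\mathrm E}u}\le\frac{2A}{(\alpha+2)b}.
$$
The vector $\nabla N-cu$ has mean zero under $\tilde{\mathrm E}$. Using $|w_1+w_2|^2\le\frac54|w_1|^2+5|w_2|^2$ and Lemma 2, we obtain
$$
\begin{aligned}
\alpha\tilde{\mathrm E}|\nabla N-cu|^2&\le\tfrac54\alpha\,\widetilde{\operatorname{Var}}\,\nabla N+5\alpha|c|^2\,\widetilde{\operatorname{Var}}\,N\\
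&\le LA\Big\{2\alpha\tau^{-1/2}+\frac{10\alpha}{(\alpha+1)(\alpha+2)}\Big\}\\
&\le LA\{(2\alpha+1)+2\}\le2bA.
\end{aligned}
$$
Thus (11) is nonpositive. ∎

### B.3 Proof of Theorem 3

We identify matrices with vectors and write $N=\|\cdot\|_p$. Proposition 1 applies as in B.2. By homogeneity and continuity, it suffices to prove $F(x)\le0$ for $x\ne0$. Put
$$
w_j(\theta)=\frac{(x\cdot\theta)^{2j}}{(2j)!},\qquad \varpi(\theta)=N(\theta)^{-\alpha}e^{-|\theta|^2/2},\qquad a_j=\int w_j\varpi\,d\theta .
$$
Since the prior is even, $q(x)\propto e^{-|x|^2/2}\sum_{j\ge0}a_j$. This series replaces the Poisson mixture familiar from the spherical case. We first bound the ratios of its terms.

*Step 1: a recursion.* Let $j\ge1$. Since $\Delta w_j=|x|^2w_{j-1}$, integration by parts gives
$$
|x|^2a_{j-1}=2ja_j+\alpha I_j,\qquad I_j=\int\nabla w_j\cdot\nabla\log N\ \varpi\,d\theta .
$$
Here and below, the origin contributes no boundary term because $2j+d-2-\alpha>0$. Put $\ell_j=\alpha(I_j/a_j-1)$.

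Let $\mathrm E_j$ be expectation under the density $w_j\varpi/a_j$. Under this law, $|\theta|$ is independent of $\theta/|\theta|$, and $|\theta|^2\sim\chi^2_{2j+d-\alpha}$. Thus
$$
\mathrm E_j|\theta|^{-2}=1/\nu,\qquad \nu=2j+d-2-\alpha\ge2j.
$$
We bound $\ell_j$ in two ways.

First, by orthogonal invariance we may replace $w_j$ in $I_j$ by its average $\bar w_j$ over $\theta\mapsto P\theta Q$, with $P\in O(n)$ and $Q\in O(m)$. The function $\bar w_j$ is symmetric and convex in the singular values. Its derivatives $\beta_i=\partial\bar w_j/\partial\sigma_i$ are therefore ordered like the $\sigma_i$, whereas the $\sigma_i^{p-2}$ are ordered oppositely. Chebyshev's sum inequality with weights $\sigma_i$ gives
$$
\nabla\bar w_j\cdot\nabla\log N=\frac{\sum_i\sigma_i^{p-1}\beta_i}{S_p}\le\frac{S_{p-1}}{S_1S_p}\sum_i\sigma_i\beta_i=\frac{2jH\bar w_j}{|\theta|^2}.
$$
Hence $I_j/a_j\le(2j/\nu)\mathrm E_jH\le\mathrm E_jH$, that is,
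$$
\ell_j\le\alpha\,\mathrm E_j(H-1).\tag{12}
$$

Second, integrate $I_j$ by parts and discard the nonnegative singular part of $\Delta N$. This gives
$$
I_j/a_j\le1+\mathrm E_j\big[(\alpha+1-\kappa)|\nabla\log N|^2\big].
$$
Since $|\nabla\log N|^2=G/|\theta|^2$, Lemma 3 and (12) yield
$$
\nu\ell_j\le\alpha\gamma-\rho\alpha\,\mathrm E_j(H-1)\le\alpha\gamma-\rho\ell_j.
$$
Therefore
$$
|x|^2a_{j-1}\le\Big(2j+\alpha+\frac{\alpha\gamma}{2j+\rho}\Big)a_j,\qquad j\ge1.\tag{13}
$$

*Step 2: the sign of $F$.* Let $K$ be a random integer with $\mathrm P(K=j)\propto a_j$. Put
$$
\Lambda=\frac{\Delta q}{q},\qquad B=\mathrm E\frac1{2K+\rho},\qquad \varepsilon=\frac{\gamma+2}{\rho}.
$$
Each $a_j$ is homogeneous of degree $2j$ in $x$, so (5) gives
$$
\alpha+\Lambda=-x\cdot\nabla\log q=|x|^2-2\mathrm EK.
$$
Summing (13) over $j\ge1$ shows that $\Lambda\le\alpha\gamma B$.

Condition (4) implies $\rho\ge2$, so for $j\ge1$,
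$$
\frac1{2j-2+\rho}\Big(2j+\alpha+\frac{\alpha\gamma}{2j+\rho}\Big)\le1+\frac{\alpha(1+\varepsilon)}{2j+\rho}.
$$
Divide (13) by $2j-2+\rho$ and sum. This gives $(|x|^2-\alpha-\alpha\varepsilon)B\le1$.

If $\Lambda\le0$, then $F=2\Lambda-|\nabla\log q|^2\le0$. Otherwise, the two bounds involving $B$ give $\Lambda(|x|^2-\alpha-\alpha\varepsilon)\le\alpha\gamma$. By (4),
$$
\begin{aligned}
2\Lambda|x|^2&\le2\alpha\gamma+2\alpha\Lambda+2\alpha\varepsilon\Lambda\\
&\le\alpha^2(1-\varepsilon^2)+2\alpha\Lambda+(\alpha^2\varepsilon^2+\Lambda^2)\\
&=(\alpha+\Lambda)^2\le|x|^2|\nabla\log q|^2.
\end{aligned}
$$
Thus $F\le0$ in both cases.

*Step 3: the sufficient condition on $n$.* Decreasing $\alpha$ or increasing $p$ decreases $\gamma$ and $\gamma/\alpha$, and increases $\rho$. So it is enough to take $p=1$ and $\alpha=nm-2$, for which $2\gamma=m(m+1)-2$. If $n\ge m^{3/2}/2+2m+2$, then
$$
\rho-\gamma-2\ge\frac{m(m+3-\sqrt m)}{1+\sqrt m}\ge\frac{m(m+5)}{2(1+\sqrt m)},\qquad n-m-1\ge\frac{m(1+\sqrt m)}2.
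$$
For $m\ge2$, it follows that
$$
2(\rho-\gamma-2)(n-m-1)\ge\tfrac12m^2(m+5)\ge(m+1)(\gamma+2).
$$
Hence
$$
\varepsilon^{-2}\ge1+\frac{2(\rho-\gamma-2)}{\gamma+2}\ge\frac n{n-m-1}.
$$
This gives $\varepsilon^2\le1-(m+1)/n\le1-2\gamma/\alpha$, which is (4). ∎
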